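\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Riccati condition for the global exponential stability of semilinear hyperbolic systems in the $L^2$ norm, and when it is necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $1$-$d$ semilinear hyperbolic systems of $n$ equations with Lipschitz boundary conditions, whose source term is the sum of a matrix $M(x)$ and a Lipschitz, possibly nonlocal, map. We prove global exponential stability and Input-to-State Stability in $L^2$ under an interior condition of Riccati type, weaker than the condition of Hayat (2021). For every $n$ and $M$, our conditions are necessary and sufficient for all the systems with a given positive Lipschitz bound and a given boundary bound to have a basic quadratic Lyapunov function. If $M$ is cooperative, for instance zero or diagonal, they are necessary and sufficient for all these systems to be exponentially stable. For arbitrary $M$ and $n\le5$, they give the exact threshold for stability to hold for all propagation speeds. This last statement fails for each $n\ge6$, where we find the exact threshold for linear boundary conditions.

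\medskip
\noindent\textit{Keywords:} global exponential stability, hyperbolic systems, nonlocal source, Lyapunov function, Riccati inequality, convex duality.
\end{abstract}

\section{Introduction}

Channels, pipelines, roads and structured populations are commonly described by hyperbolic systems, and in these models one can often act only at the boundary. One then needs to know how large a source term a given boundary feedback can withstand. For a single linear system this is a spectral question (see \cite{BABM} for a recent criterion when $n=2$). For nonlinear systems the answer may depend on the norm \cite{CN}, and three main approaches are available: estimates along characteristics \cite{GL}, backstepping \cite{CVKB}, and basic quadratic Lyapunov functions, that is, energies with diagonal weights \cite{CBA,BCbook}. We follow the third.

Most nonlinear results are local and use the $H^1$, $H^2$ or $C^1$ norm. After the work of Dus, Ferrante and Prieur on saturated controls \cite{DFP}, Hayat \cite{H} obtained global exponential stability in $L^2$ for Lipschitz nonlocal sources, under an interior and a boundary condition. He asked whether these conditions are optimal for the existence of a basic quadratic Lyapunov function, at least for $n=2$, where the linear local case had been settled by Bastin and Coron \cite{BC11}. Since then, Gugat \cite{Gu} has proposed new weights for $2\times2$ balance laws, and Bastin, Coron and Hayat \cite{BCH} have proved global stability for scalar conservation laws coupled at the boundary. To our knowledge the question has remained open.

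We show that the answer is negative, already for $n\le2$, and we find the optimal condition for every $n$. It is a matrix Riccati inequality, and it defines a threshold $c^*$ for the Lipschitz constant. Its sufficiency is elementary. On the example of \cite{H} it raises the bound from $1/(2L)$ to $\pi/(4L)$, and in general the gain is at most a factor two. The main part of the paper consists of three converse statements.
\begin{itemize}
\item Above $c^*$, some system in the class has no basic quadratic Lyapunov function.
\item If the linear part of the source is cooperative, then above $c^*$ some system in the class is not asymptotically stable. No other method can then give a better bound.
\item If the linear part is arbitrary and $n\le5$, then above $c^*$ some system in the class is exponentially unstable after a change of the propagation speeds. Below $c^*$ no such change destroys stability. The restriction $n\le5$ cannot be removed.
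\end{itemize}
We also obtain Input-to-State Stability (ISS) under exactly the hypotheses of the stability theorem, whereas \cite{H} requires a strict boundary inequality and $H^1$ boundary disturbances.

Several ideas are borrowed. The link between Lipschitz perturbations, resolvent bounds and Riccati equations comes from the theory of stability radii \cite{HP,PT}; for positive semigroups, see \cite{FHS}. Our separation argument is a differential version of the alternative for diagonal stability in \cite{BBP}. Taking square roots of the diagonal of a dual matrix is the device used for finite-dimensional positive systems in \cite{TL} (see also \cite{R}). Finally, Coron, Bastin and d'Andr\'ea-Novel \cite{CBA} found the limit $n=5$ for systems without source: their Lyapunov condition $\rho_1<1$ and the condition $\rho_0<1$ for stability robust to the speeds agree for all boundary matrices exactly when $n\le5$. Here the same limit arises from the interior coupling.

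Section \ref{s2} contains the statements. Stability and ISS are proved in Sections \ref{s3} and \ref{s4}, and the converse results in Sections \ref{s5} and \ref{s6}. Section \ref{s7} gives explicit thresholds. Well-posedness is treated in the Appendix.

\section{Statement of the problem and main results}\label{s2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2((0,L);\R^n)$. The symbol $\le$ is understood entrywise, and $\succ$, $\succeq$ refer to the order of symmetric matrices. We denote by $\D$ the set of $C^1$ functions on $[0,L]$ whose values are diagonal matrices with positive diagonal entries.

Fix a diagonal matrix $\Lambda\in C^1([0,L])$ with nonvanishing diagonal entries, a matrix $M\in C^0([0,L];M_n(\R))$, and a constant matrix $K\ge0$. Let $\sigma_j$ be the sign of $\Lambda_j$, and set $x_j=0$ if $\sigma_j=1$ and $x_j=L$ otherwise. The incoming and outgoing values of $u$ are
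\[
u^{\inn}=(u_j(x_j))_j,\qquad u^{\out}=(u_j(L-x_j))_j ,
\]
and we use the same notation for diagonal matrices. For $\Theta=\diag(\theta_j)\in\D$, consider
\begin{equation}\label{sys}
\Theta(x)\partial_tu+\Lambda(x)\partial_xu+M(x)u+g(u)=0,\qquad u^{\inn}=G(u^{\out}).
\end{equation}
The system of \cite{H} is the case $\Theta=I$, with source $B=M+g$. Another choice of $\Theta$ changes the speeds to $\Lambda_j/\theta_j$ and leaves the steady-state equation unchanged. This is what we mean by a change of the propagation speeds.

For $c\ge0$, let $\cS(c)$ be the class of pairs of Lipschitz maps $g:L^2\to L^2$, $G:\R^n\to\R^n$ such that
\begin{equation}\label{class}
g(0)=0,\qquad \|g(u)-g(v)\|\le c\|u-v\|,\qquad |G_j(y)|\le\sum_lK_{jl}|y_l| .
\end{equation}
These are the assumptions of \cite{H}. For every $u_0\in L^2$, System \eqref{sys} has a unique solution $u\in C^0([0,\infty);L^2)$ with $u(0)=u_0$; see \cite{DFP,H} and the Appendix.

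\begin{defn}
System \eqref{sys} is \emph{globally exponentially stable}, with rate $\gamma>0$ and gain $C$, if all its solutions satisfy $\|u(t)\|\le Ce^{-\gamma t}\|u_0\|$. A \emph{basic quadratic Lyapunov function} is a function
\begin{equation}\label{V}
V(u)=\langle\Theta Qu,u\rangle,\qquad Q\in\D,
\end{equation}
such that, for some $\gamma>0$, all solutions satisfy $V(u(t))\le e^{-2\gamma t}V(u_0)$.
\end{defn}

For a diagonal matrix $Q=\diag(q_j)$ of class $C^1$, set $P=Q|\Lambda|$ and
\[
S(Q)=-(Q\Lambda)'+QM+M^\top Q,\qquad N(Q)=P^{\out}-K^\top P^{\inn}K .
\]

\begin{thm}\label{th1}
Let $(g,G)\in\cS(c)$. Assume that some $Q\in\D$ satisfies
\begin{enumerate}
\item (Interior condition)
\begin{equation}\label{int}
S(Q)\succ c\,(I+Q^2)\quad\text{on }[0,L],
\end{equation}
\item (Boundary condition)
\begin{equation}\label{bd}
N(Q)\succeq0 .
\end{equation}
\end{enumerate}
Then, for every $\Theta\in\D$, \eqref{V} is a basic quadratic Lyapunov function and \eqref{sys} is globally exponentially stable. The gain is $(\|\Theta Q\|_\infty\|(\Theta Q)^{-1}\|_\infty)^{1/2}$, and every $\gamma>0$ with $S(Q)-c(I+Q^2)\succeq2\gamma\Theta Q$ is an admissible rate.
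\end{thm}

Let $c^*=c^*(\Lambda,M,K)$ be the supremum of the $c\ge0$ for which \eqref{int}--\eqref{bd} have a solution $Q\in\D$, with $c^*=0$ if there is no such $c$. As \eqref{int} is strict, the conditions can be met if and only if $c<c^*$.

\begin{rmk}[Comparison with \cite{H}]\label{rcomp}
With $Q=J^2$, the boundary condition of \cite{H} is \eqref{bd}. Its interior condition asks for $D\in\D$ such that $DS(Q)D\succeq\lambda_mI$ and $2c\alpha\beta<\lambda_m$, where $\alpha=\|D\|_\infty$ and $\beta=\|DQ\|_\infty$. We have $D^{-2}\succeq\max(\alpha^{-2}I,\beta^{-2}Q^2)$, with an entrywise maximum. After multiplying $Q$ by $\alpha/\beta$, we get
\begin{equation}\label{old}
S(Q)\succ2c\max(I,Q^2),
\end{equation}
which implies \eqref{int}. So Theorem \ref{th1} applies whenever the main theorem of \cite{H} does. Section \ref{s7} shows that the converse is false. On the other hand, if \eqref{int} holds, the choice $D=(I+Q^2)^{-1/2}$ gives the condition of \cite{H} for the constant $c/2$.
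\end{rmk}

\subsection{Optimality}

We call $M$ \emph{cooperative} if there are signs $\epsilon_j=\pm1$ such that $\epsilon_j\epsilon_lM_{jl}(x)\le0$ for all $j\ne l$ and all $x$. This includes $M=0$, all diagonal $M$, and the $2\times2$ matrices whose off-diagonal entries keep a common sign.

\begin{thm}\label{th2}
Let $c>0$ and fix $\Theta\in\D$, for instance $\Theta=I$. The following are equivalent.
\begin{enumerate}
\item[(i)] Conditions \eqref{int}--\eqref{bd} have a solution $Q\in\D$, that is, $c<c^*$.
\item[(ii)] For each $(g,G)\in\cS(c)$, System \eqref{sys} has a basic quadratic Lyapunov function, which may depend on $(g,G)$.
\end{enumerate}
If $M$ is cooperative, they are also equivalent to the following.
\begin{enumerate}
\item[(iii)] For each $(g,G)\in\cS(c)$, System \eqref{sys} is globally exponentially stable.
\end{enumerate}
More precisely, if $M$ is cooperative and $c\ge c^*$, there are a linear pair in $\cS(c)$ and a solution with $\|u(t)\|\ge\|u_0\|>0$ for all $t\ge0$.
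\end{thm}

\begin{rmk}[Decay rate]
Let $M$ be cooperative and $c>0$. If no $Q\in\D$ satisfies \eqref{bd} and $S(Q)-c(I+Q^2)\succ2\gamma\Theta Q$, then Theorem \ref{th2} applied to $M-\gamma\Theta$ gives a linear pair in $\cS(c)$ and a nonzero solution of \eqref{sys} with $\|u(t)\|\ge e^{-\gamma t}\|u_0\|$. So the supremum of the rates in Theorem \ref{th1} is also optimal for the class.
\end{rmk}

\begin{rmk}[Local case]\label{rloc}
Consider only sources $g(u)(x)=b(u(x),x)$, where $b$ is measurable in $x$, $b(0,x)=0$, and $b(\cdot,x)$ is $c(x)$-Lipschitz for a given positive continuous function $c$. Then \eqref{int} can be replaced by
\begin{equation}\label{loc}
S(Q)\succ\tau c^2I+\tau^{-1}Q^2\quad\text{for some positive continuous function }\tau .
\end{equation}
If $M$ is cooperative, the solvability of \eqref{bd} and \eqref{loc} is also necessary for the global exponential stability of all these local systems. Both facts are proved at the end of Section \ref{s5}.
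\end{rmk}

To treat a general $M$ we use a dual description of $c^*$. Let $\mathcal E_n$ be the set of real symmetric matrices $\Gamma\succeq0$ with unit diagonal. Let $\mathcal P_n\subset\mathcal E_n$ be the convex hull of the matrices $(\cos(\alpha_j-\alpha_l))_{j,l}$, $\alpha\in\R^n$, which are the elements of $\mathcal E_n$ of rank at most two. Both sets are compact and convex. The entrywise product is denoted by $\circ$.

\begin{defn}
A \emph{profile} is a triple $(\rho,\Gamma,f)$, where $\rho\in BV((0,L);\R^n)$ and $f\in L^2$ are nonnegative, $\|\rho\|=1$, $\Gamma:(0,L)\to\mathcal E_n$ is measurable, and
\begin{equation}\label{prof}
\Lambda\rho'+(M\circ\Gamma)\rho\le f\ \text{ as measures on }(0,L),\qquad \rho^{\inn}\le K\rho^{\out}.
\end{equation}
Boundary values are one-sided limits. The \emph{cost} of the profile is $\|f\|$. The profile is \emph{planar} if $\Gamma\in\mathcal P_n$ almost everywhere. We denote by $c^\sharp$ the infimum of the costs of planar profiles.
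\end{defn}

One may think of $\rho_j$ as the amplitude of the $j$-th component of an oscillating solution, and of $\Gamma$ as the matrix of correlations between the components.

\begin{thm}\label{th3}
Let $M$ be arbitrary.
\begin{enumerate}
\item The number $c^*$ is the infimum of the costs of all profiles. In particular $c^*\le c^\sharp<\infty$.
\item If $c>c^\sharp$, there are $\Theta\in\D$ and a linear pair in $\cS(c)$ for which \eqref{sys} has an exponentially growing solution.
\item If $c<c^\sharp$, System \eqref{sys} is globally exponentially stable for every $\Theta\in\D$ and every $(g,G)\in\cS(c)$ with $G$ linear.
\item If $n\le5$, then $c^\sharp=c^*$. For every $n\ge6$ there are data with $K=0$ and $c^\sharp>c^*$.
\end{enumerate}
\end{thm}

Thus, for $n\le5$, the whole class $\cS(c)$ is stable for all speeds if $c<c^*$, and it is not if $c>c^*$. For $n\ge6$ the second assertion can fail, since $K=0$ forces $G=0$ and item 3 then covers the whole class. The matrix $\Theta$ in item 2 need not be close to $I$, and one cannot always take $\Theta=I$ (Remark \ref{rfixed}).

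\subsection{Input-to-State Stability}

In the presence of disturbances, the system becomes
\begin{equation}\label{sysd}
\Theta\partial_tu+\Lambda\partial_xu+Mu+g(u)+d_1=0,\qquad u^{\inn}=G(u^{\out})+d_2,
\end{equation}
with $d_1\in L^2_{\rm loc}([0,\infty);L^2)$ and $d_2\in L^2_{\rm loc}([0,\infty);\R^n)$.

\begin{thm}\label{thISS}
Let $c<c^*$ and $\Theta\in\D$. There are $C,\gamma>0$ such that, for every $(g,G)\in\cS(c)$, all solutions of \eqref{sysd} satisfy
\[
\|u(t)\|\le Ce^{-\gamma t}\|u_0\|+C\Big(\int_0^te^{-2\gamma(t-s)}\big(\|d_1(s)\|^2+|d_2(s)|^2\big)\,ds\Big)^{1/2}.
\]
\end{thm}

\section{Exponential stability in the $L^2$ norm}\label{s3}

\begin{proof}[Proof of Theorem \ref{th1}]
By the energy identity \eqref{energy} of the Appendix, $V$ is absolutely continuous along the solutions of \eqref{sysd}, and
\begin{equation}\label{dV}
\frac{dV}{dt}=-I_b-\langle S(Q)u,u\rangle-2\langle Qu,g(u)+d_1\rangle,\qquad
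I_b=(u^{\out})^\top P^{\out}u^{\out}-(u^{\inn})^\top P^{\inn}u^{\inn}.
\end{equation}
Here $d_1=0$ and $d_2=0$. With $y=(|u^{\out}_j|)_j$, \eqref{class} and \eqref{bd} give $I_b\ge y^\top N(Q)y\ge0$. Moreover
\begin{equation}\label{young}
2|\langle Qu,g(u)\rangle|\le2c\|Qu\|\|u\|\le c\,\langle(I+Q^2)u,u\rangle .
\end{equation}
Hence $dV/dt\le-2\gamma V$ for every $\gamma$ as in the statement. Such a $\gamma$ exists by \eqref{int} and compactness. Comparing $V(u)$ with $\|u\|^2$ gives the gain.
\end{proof}

\section{Extension to the ISS case}\label{s4}

\begin{proof}[Proof of Theorem \ref{thISS}]
Let $Q$ satisfy \eqref{int}--\eqref{bd} and set $Q_\varepsilon=\diag(q_je^{\varepsilon|x-x_j|})$. For small $\varepsilon>0$ it still satisfies \eqref{int}, and
\[
N(Q_\varepsilon)=N(Q)+(e^{\varepsilon L}-1)P^{\out}\succ0 .
\]
So we may assume $N(Q)\succ0$. Choose $\eta>0$ with $N(Q)\succeq\eta K^\top P^{\inn}K$. Since $(G_j+d_{2,j})^2\le(1+\eta)G_j^2+(1+\eta^{-1})d_{2,j}^2$, we have $I_b\ge-C|d_2|^2$. By \eqref{dV}, \eqref{young} and Young's inequality for the term in $d_1$, there is $\gamma>0$ such that
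\[
\frac{dV}{dt}\le-2\gamma V+C\big(\|d_1\|^2+|d_2|^2\big).
\]
Gronwall's lemma gives the estimate.
\end{proof}

\section{Necessity of the conditions}\label{s5}

\subsection{Construction of a profile}

For a triple $(\rho,\Gamma,f)$ we set
\begin{equation}\label{Xh}
X=\diag(\rho)\,\Gamma\diag(\rho),\qquad h=|\Lambda|^{-1}\big(f-(M\circ\Gamma)\rho\big),
\end{equation}
and we extend $h$ by zero outside $(0,L)$. Then $(MX)_{jj}=\rho_j((M\circ\Gamma)\rho)_j$, and the first inequality in \eqref{prof} reads $\sigma_j\rho_j'\le h_j$.

\begin{prop}\label{dual}
Let $c>0$ and $c\ge c^*$. There is a profile of cost $c$ such that
\begin{equation}\label{cert}
\int_0^L\tr(S(Q)X)\,dx\le2\langle Q\rho,f\rangle\qquad\text{for all $Q\in\D$ with }N(Q)\succeq0 .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: separation.} Let $Q=\diag(q_j)$ range over all $C^1$ diagonal matrices, without sign restriction, and let $\tau$ range over $\R$. The triples
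\[
\left(\begin{pmatrix}S(Q)-\tau c^2I&-Q\\-Q&\tau I\end{pmatrix},\ N(Q),\ (q_j)_j\right)
\]
form a linear subspace of $C^0([0,L];\mathrm{Sym}_{2n})\times\mathrm{Sym}_n\times C^0([0,L];\R^n)$. Consider the open convex cone on which the first two components are positive definite and the third is positive. The subspace does not meet this cone. Otherwise $\tau>0$, we could rescale so that $\tau=1/c$, and the Schur complement would give \eqref{int}, contrary to $c\ge c^*$.

By the Hahn--Banach theorem, some nonzero continuous linear form vanishes on the subspace and is nonnegative on the cone. By the Riesz theorem, it consists of a positive semidefinite matrix-valued measure $\left(\begin{smallmatrix}X&Y\\Y^\top&Z\end{smallmatrix}\right)$ on $[0,L]$, a matrix $W\succeq0$, and nonnegative measures $\nu_j$. Vanishing on the subspace means that
\begin{gather}
\tr Z([0,L])=c^2\tr X([0,L]),\label{HB1}\\
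\int\tr(S(Q)\,dX)-2\sum_j\int q_j\,dY_{jj}+\tr(N(Q)W)+\sum_j\int q_j\,d\nu_j=0\quad\text{for all }Q.\label{HB2}
\end{gather}

\emph{Step 2: regularity.} Extend $X_{jj}$ to a measure $p_j$ on $\R$ as follows. On the half-line beyond $x_j$ it has the constant density $(KWK^\top)_{jj}$, and on the half-line beyond $L-x_j$ it has the constant density $W_{jj}$. In \eqref{HB2} take $q_j=\varphi/\Lambda_j$ with $\varphi\in C^1_c(\R)$, and $q_l=0$ for $l\ne j$. Then
\[
\tr(N(Q)W)=\sigma_j\big(\varphi(L-x_j)W_{jj}-\varphi(x_j)(KWK^\top)_{jj}\big)=-\int_{\R\setminus[0,L]}\varphi'\,dp_j .
\]
Therefore, in the sense of distributions on $\R$,
\begin{equation}\label{peq}
\sigma_jp_j'=|\Lambda_j|^{-1}\big(2Y_{jj}-2(MX)_{jj}-\nu_j\big),
\end{equation}
where the right-hand side is a finite measure carried by $[0,L]$. So $p_j$ is a function of bounded variation. The singular part of the matrix-valued measure is positive semidefinite and its first $n$ diagonal entries vanish. Hence $X$ and $Y$ are absolutely continuous, and we identify them with their densities.

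We claim that $X\ne0$. If $X=0$, then $Z=0$ by \eqref{HB1}, and $Y=0$. By \eqref{peq}, $p_j$ is then nonincreasing in the direction of propagation. As it vanishes on $(0,L)$, we get $W_{jj}=0$ for all $j$. Thus $W=0$, so $p_j=0$ on $\R$ and $\nu_j=0$. The linear form would be zero, which proves the claim. We normalize so that $\int_0^L\tr X=1$.

\emph{Step 3: square roots.} Set $\rho_j=\sqrt{p_j}$ on $\R$. On $(0,L)$ set $\Gamma_{jl}=X_{jl}/(\rho_j\rho_l)$ if $\rho_j\rho_l>0$, and $\Gamma_{jl}=\delta_{jl}$ otherwise. Then $\Gamma\in\mathcal E_n$, $\|\rho\|=1$, and $X$ is given by \eqref{Xh}. By \eqref{HB1} we can choose $f\ge0$ with $\|f\|=c$ such that $f_j^2$ dominates the density of the absolutely continuous part of $Z_{jj}$. Semidefiniteness gives $|Y_{jj}|\le\rho_jf_j$. Now \eqref{HB2} implies \eqref{cert}, and \eqref{peq} implies
\[
\sigma_jp_j'\le2\rho_jh_j\quad\text{on }\R .
\]
Convolve this inequality with a mollifier $\eta_\delta$, divide by $2(p_j*\eta_\delta+\varepsilon)^{1/2}$, and let $\delta\to0$. We obtain
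\[
\sigma_j\big(\sqrt{p_j+\varepsilon}\big)'\le\frac{\rho_jh_j}{\sqrt{p_j+\varepsilon}} .
\]
Where $\rho_j=0$, our choice of $\Gamma$ gives $h_j\ge0$. Letting $\varepsilon\to0$ therefore yields $\sigma_j\rho_j'\le h_j$ on $\R$. In particular $\rho_j$ has bounded variation, and it can only jump downwards in the direction of propagation. Since $K\ge0$ and $|W_{lm}|\le\sqrt{W_{ll}W_{mm}}$, the jumps at the two endpoints give
\[
\rho_j^{\inn}\le\sqrt{(KWK^\top)_{jj}}\le\sum_lK_{jl}\sqrt{W_{ll}}\le(K\rho^{\out})_j .
\]
So $(\rho,\Gamma,f)$ is a profile.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

By Theorem \ref{th1}, (i) implies (ii) and (iii). Assume $c\ge c^*$ and take the profile of Proposition \ref{dual}.

\medskip
\noindent\emph{A system without a basic quadratic Lyapunov function.} Set
\[
\xi_k(x)=\Gamma(x)^{1/2}\big(\sqrt2\cos(jkx)\big)_{1\le j\le n},\qquad u_k=\diag(\rho)\xi_k,\qquad v_k=\diag(f)\xi_k .
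\]
The $\xi_k$ are uniformly bounded, and $\xi_k\rightharpoonup0$, $\xi_k\xi_k^\top\rightharpoonup\Gamma$ weakly-$*$ in $L^\infty$. Hence $u_k$ and $v_k$ tend weakly to $0$ in $L^2$, while $\|u_k\|\to1$ and $\|v_k\|\to c$. Along a sufficiently sparse subsequence, the Gram--Schmidt process gives two orthonormal sequences $(e_k)$ and $(\tilde e_k)$ with $\|u_k-e_k\|\to0$ and $\|v_k-c\tilde e_k\|\to0$. Define
\[
g(u)=-c\sum_k\langle e_k,u\rangle\tilde e_k,\qquad G(y)=Ky .
\]
This linear pair belongs to $\cS(c)$, and $\|g(u_k)+v_k\|\to0$.

Suppose that \eqref{V} is a Lyapunov function for this system. Differentiating at $t=0$, we get for all $u\in H^1$ with $u^{\inn}=Ku^{\out}$
\[
(u^{\out})^\top N(Q)u^{\out}+\langle S(Q)u,u\rangle+2\langle Qu,g(u)\rangle\ge2\gamma V(u).
\]
Such functions can have any prescribed $u^{\out}$ and an arbitrarily small $L^2$ norm, so $N(Q)\succeq0$. By density of $C_c^\infty$, the inequality without its first term holds for all $u\in L^2$. We apply it to $u_k$ and pass to the limit:
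\[
\int_0^L\tr(S(Q)X)\,dx-2\langle Q\rho,f\rangle\ge2\gamma V(\rho)>0 .
\]
This contradicts \eqref{cert}, so (ii) fails.

\medskip
\noindent\emph{A solution that does not decay.} Let $M$ be cooperative. The change of unknowns $u_j\mapsto\epsilon_ju_j$ preserves $\cS(c)$ and $c^*$, so we may assume $M_{jl}\le0$ for $j\ne l$. As $\Gamma_{jl}\le1=\Gamma_{jj}$, we have $M\rho\le(M\circ\Gamma)\rho$. Take
\[
g(u)=-\langle\rho,u\rangle f,\qquad G(y)=Ky .
\]
Then $(g,G)\in\cS(c)$, the map $-g$ preserves order, and \eqref{prof} gives
\begin{equation}\label{sub}
\Lambda\rho'+M\rho+g(\rho)\le0,\qquad\rho^{\inn}\le K\rho^{\out}.
\end{equation}
By the comparison Lemma \ref{comp}, the solution with $u_0=\rho$ satisfies $u(t)\ge\rho\ge0$ for all $t$. This proves the last assertion of the theorem, and (iii) fails.\qed

\begin{proof}[Proof of Remark \ref{rloc}]
For sufficiency, replace \eqref{young} by the pointwise inequality $2|(Qu)^\top b(u,x)|\le\tau c^2|u|^2+\tau^{-1}|Qu|^2$. For necessity, let $\tau$ range over $C^0([0,L])$ in the proof of Proposition \ref{dual}. Then \eqref{HB1} becomes the equality of measures $\tr Z=c^2\tr X$, and the choice $f_j=Z_{jj}^{1/2}$ gives a profile with $|f(x)|=c(x)|\rho(x)|$ almost everywhere. Set $b(u,x)=-|\rho|^{-2}f\rho^\top u$ where $\rho(x)\ne0$, and $b=0$ elsewhere. This source is admissible, $-g$ preserves order, and $g(\rho)=-f$. So \eqref{sub} holds and we conclude as above.
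\end{proof}

\section{Stability for all propagation speeds}\label{s6}

This section proves the four items of Theorem \ref{th3} in order.

\subsection{The dual formula}

We shall twice need to correct a boundary value. Let $A=\diag(a_j)$ be continuous and complex with $\re a_j\ge0$, and let $\beta\in\mathbb C^n$. Define $\zeta=\zeta[A,\beta]$ by
\[
\zeta_j(x)=\beta_j\Big(1-\frac{|x-x_j|}{L}\Big)\exp\Big(-\int_{x_j}^x\frac{a_j}{\Lambda_j}\Big).
\]
The exponential has modulus at most one. Hence, with $C$ independent of $A$,
\begin{equation}\label{corr}
\zeta^{\inn}=\beta,\qquad\zeta^{\out}=0,\qquad\|\zeta\|+\|A\zeta+\Lambda\zeta'\|\le C|\beta| .
\end{equation}

\begin{lem}\label{reg}
Let $(\rho,\Gamma,f)$ be a profile with $\|f\|<c$. There are $A\in\D$, a matrix $0\le G_0\le K$ and $r\in C^1([0,L];\R^n)$ such that $r^{\inn}=G_0r^{\out}$ and
\begin{equation}\label{ft}
\tilde f:=Ar+\Lambda r'+(M\circ\Gamma)r\quad\text{satisfies}\quad\|\tilde f\|<c\|r\| .
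\end{equation}
\end{lem}

\begin{proof}
Extend $\rho$ to $\R$ by its limits at $0$ and $L$. Then $\sigma_j\rho_j'\le h_j$ on $\R$. The positive smooth function $r_\delta=\rho*\eta_\delta+\delta\one$, where $\one=(1,\dots,1)^\top$, tends to $\rho$ in $L^2$ and at both endpoints. Moreover
\[
\Lambda r_\delta'+(M\circ\Gamma)r_\delta\le f_\delta:=|\Lambda|(h*\eta_\delta)+(M\circ\Gamma)r_\delta,\qquad f_\delta\to f\text{ in }L^2 .
\]
The difference between the two sides, divided componentwise by $r_\delta$, is a nonnegative $L^2$ function. Approximating it by smooth positive functions, we find $A_\delta\in\D$ such that $A_\delta r_\delta+\Lambda r_\delta'+(M\circ\Gamma)r_\delta\to f$ in $L^2$.

The positive part $\beta_\delta$ of $r_\delta^{\inn}-Kr_\delta^{\out}$ tends to $0$. By \eqref{corr}, $A=A_\delta$ and $r=r_\delta-\zeta[A_\delta,\beta_\delta]$ satisfy \eqref{ft} for small $\delta$. Finally $0\le r^{\inn}\le Kr^{\out}$, so we obtain $G_0$ by multiplying each row of $K$ by a number in $[0,1]$.
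\end{proof}

\begin{proof}[Proof of item 1]
Planar profiles exist (take $\rho$ smooth with compact support), so $c^\sharp<\infty$. Suppose that a profile has cost $\|f\|<c<c^*$. Let $Q$ satisfy \eqref{int}--\eqref{bd} and let $r,\tilde f$ be given by Lemma \ref{reg}. Integrate by parts, and drop the boundary term and the term in $A$, which are nonnegative. By the Schur product theorem, $(S(Q)-c(I+Q^2))\circ\Gamma\succeq0$. Hence
\[
2\langle Qr,\tilde f\rangle\ge\langle(S(Q)\circ\Gamma)r,r\rangle\ge c\big(\|r\|^2+\|Qr\|^2\big)\ge2c\|r\|\|Qr\| .
\]
This contradicts \eqref{ft}, so every cost is at least $c^*$. By Proposition \ref{dual}, every $c>c^*$ is a cost.
\end{proof}

\subsection{A growing solution}

The idea is to use a high frequency in time, and to choose the speeds so that the phases of the components reproduce the correlations $\Gamma$ on average.

\begin{lem}\label{phase}
Let $A=\diag(a_j)\in\D$ and let $\Gamma:(0,L)\to\mathcal P_n$ be measurable. There are $\Theta_k=\diag(\theta_{k,j})\in\D$ and $s_k=1+\ii\omega_k$, $\omega_k\in\R$, such that the functions
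\[
H_{k,j}(x)=\exp\Big(-\int_0^x\frac{s_k\theta_{k,j}-a_j}{\Lambda_j}\Big)
\]
satisfy $|H_{k,j}|\to1$ uniformly, $H_{k,j}(L)\to1$, and, weakly-$*$ in $L^\infty$,
\begin{equation}\label{weak}
H_{k,l}/H_{k,j}\rightharpoonup\Gamma_{jl},\qquad H_{k,j}^2\rightharpoonup0 .
\end{equation}
\end{lem}

\begin{proof}
Divide $[0,L]$ into $k$ equal intervals. The mean of $\Gamma$ on each of them lies in $\mathcal P_n$, so it is a finite convex combination of matrices $(\cos(\alpha_j-\alpha_l))$. Subdivide the interval in the proportions of this combination. Then cut the piece associated with $\alpha$ into four equal cells, and assign to them the vectors $\alpha$, $-\alpha$, $\alpha+\frac\pi2\one$ and $-\alpha+\frac\pi2\one$. This defines a step function $\alpha^k$. On each of the $k$ intervals, $e^{\ii(\alpha^k_l-\alpha^k_j)}$ has the same mean as $\Gamma_{jl}$, and $e^{2\ii\alpha_j^k}$ has mean zero. So \eqref{weak} holds with $e^{\ii\alpha^k_j}$ in place of $H_{k,j}$.

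Fix $k$, let $0=y_0<\dots<y_{\bar m}=L$ be the endpoints of the cells, and set $B_j(x)=\int_0^xa_j/|\Lambda_j|$. Each $B_j$ is strictly increasing. If $\omega_k\ge k$ is large enough, we can therefore choose, for all $j$ and $m$,
\[
t_{j,m}\in\big(B_j(y_{m-1}),B_j(y_m)\big)\quad\text{with}\quad e^{-\ii\sigma_j\omega_kt_{j,m}}=e^{\ii\alpha^k_j}\ \text{ on }(y_{m-1},y_m).
\]
Choose also $t_j^*\in[B_j(L),B_j(L)+2\pi/\omega_k]$ with $\omega_kt_j^*\in2\pi\mathbb Z$. Smoothing the increasing staircase with values $t_{j,m}$, we find a smooth function $\psi_j$ on $[0,L]$ such that
\begin{itemize}
\item $\psi_j'>0$, $\psi_j(y_m)=B_j(y_m)$ for $m<\bar m$, and $\psi_j(L)=t_j^*$;
\item $|\psi_j-t_{j,m}|\le1/(k\omega_k)$ on the $m$-th cell, except on a fraction at most $1/k$ of it.
\end{itemize}
Set $\theta_{k,j}=|\Lambda_j|\psi_j'$. Then $H_{k,j}=e^{-\sigma_j(\psi_j-B_j)}e^{-\ii\sigma_j\omega_k\psi_j}$. By monotonicity, $\|\psi_j-B_j\|_\infty=O(1/k)$. Hence $|H_{k,j}|\to1$ uniformly, $H_{k,j}(L)\to1$, and $\|H_{k,j}-e^{\ii\alpha_j^k}\|_{L^1}\to0$. This gives \eqref{weak}.
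\end{proof}

\begin{proof}[Proof of item 2]
Apply Lemma \ref{reg} to a planar profile of cost less than $c$, and then Lemma \ref{phase}. The matrix $H_k=\diag(H_{k,j})$ satisfies
\[
(s_k\Theta_k+\Lambda\partial_x)(H_kw)=H_k(A+\Lambda\partial_x)w .
\]
Let $w_k$ solve the linear Cauchy problem
\[
Aw_k+\Lambda w_k'+H_k^{-1}MH_kw_k=\tilde f,\qquad w_k(0)=r(0).
\]
The coefficients and $\tilde f$ are uniformly bounded, so the $w_k$ are uniformly Lipschitz. By \eqref{weak}, $H_k^{-1}MH_k\rightharpoonup M\circ\Gamma$. Every uniform limit of a subsequence thus solves the same Cauchy problem as $r$, and $w_k\to r$ uniformly. As $H_k(0)=I$ and $H_k(L)\to I$, it follows that
\[
\beta_k:=(H_kw_k)^{\inn}-G_0(H_kw_k)^{\out}\to0 .
\]
Set $\phi_k=H_kw_k-\zeta[s_k\Theta_k,\beta_k]$ and $\chi_k=s_k\Theta_k\phi_k+\Lambda\phi_k'+M\phi_k$. By \eqref{corr},
\[
\phi_k^{\inn}=G_0\phi_k^{\out},\qquad\|\phi_k-H_kr\|\to0,\qquad\|\chi_k-H_k\tilde f\|\to0 .
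\]

It remains to produce a real source term. For $|z|=1$ we have $2\|\re(z\phi)\|^2=\|\phi\|^2+\re\big(z^2\sum_j\int\phi_j^2\big)$. The second limit in \eqref{weak} then shows that, uniformly in $|z|=1$,
\[
2\|\re(z\phi_k)\|^2\to\|r\|^2,\qquad2\|\re(z\chi_k)\|^2\to\|\tilde f\|^2 .
\]
By \eqref{ft}, we can fix $k$ such that $\|\re(z\chi_k)\|<c\|\re(z\phi_k)\|$ for all complex $z\ne0$. Define $g$ on the real plane $\{\re(z\phi_k):z\in\mathbb C\}$ by $g(\re(z\phi_k))=-\re(z\chi_k)$, and extend it linearly by zero on the orthogonal complement. Then $(g,G_0)\in\cS(c)$, and $u(t)=\re(e^{s_kt}\phi_k)$ solves \eqref{sys} with $\Theta=\Theta_k$. Its norm is at least a positive multiple of $e^t$.
\end{proof}

\subsection{Linear boundary conditions}

\begin{proof}[Proof of item 3]
Let $\mathcal A=-\Theta^{-1}(\Lambda\partial_x+M)$, with domain $\{\phi\in H^1:\phi^{\inn}=G\phi^{\out}\}$ in the complexified space. Take $\phi$ in this domain with $\|\phi\|=1$, take $\re s\ge0$, and set $\chi=\Theta(s-\mathcal A)\phi$. Write $\phi_j=\rho_je^{\ii\alpha_j}$ with $\rho_j=|\phi_j|$ and $\alpha_j$ measurable, and set $\Gamma_{jl}=\cos(\alpha_j-\alpha_l)$. Almost everywhere $\rho_j'=\re(e^{-\ii\alpha_j}\phi_j')$, since both sides vanish almost everywhere on $\{\phi_j=0\}$. Thus
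\[
\Lambda_j\rho_j'+((M\circ\Gamma)\rho)_j=\re(e^{-\ii\alpha_j}\chi_j)-(\re s)\theta_j\rho_j\le|\chi_j| .
\]
Also $\rho^{\inn}\le K\rho^{\out}$. This is a planar profile, so $\|\chi\|\ge c^\sharp$.

The rest is the small-gain argument of the theory of stability radii \cite{HP,PT}. Choose $\gamma>0$ with $c_1:=c^\sharp-\gamma\|\Theta\|_\infty>c$. Then $\|\Theta(s-\mathcal A)\phi\|\ge c_1\|\phi\|$ for $\re s\ge-\gamma$. This half-plane meets the resolvent set, and the resolvent is uniformly bounded on the intersection. By connectedness the whole half-plane lies in the resolvent set, and there $\|(s-\mathcal A)^{-1}\Theta^{-1}\|\le1/c_1$.

The Gearhart--Pr\"uss theorem \cite{P} states that a $C_0$ semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is uniformly bounded on the closed right half-plane. So $U(t)=e^{t(\mathcal A+\gamma)}$ is exponentially stable. The function $v=e^{\gamma t}u$ satisfies
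\[
v(t)=U(t)u_0-\int_0^tU(t-t')\Theta^{-1}e^{\gamma t'}g(u(t'))\,dt' .
\]
By Plancherel's theorem, for every $T$,
\[
\|v\|_{L^2((0,T);L^2)}\le C\|u_0\|+\frac c{c_1}\|v\|_{L^2((0,T);L^2)} .
\]
Hence $\|v\|_{L^2((0,\infty);L^2)}\le C\|u_0\|$. The integral formula and the Cauchy--Schwarz inequality now give $\|v(t)\|\le C\|u_0\|$.
\end{proof}

\subsection{The role of the number of equations}

\begin{proof}[Proof of item 4]
\emph{The case $n\le5$.} We recall a classical rank argument \cite{GPW}. Let $\Gamma=EE^\top$ be an extreme point of $\mathcal E_n$, where $E$ is $n\times k$ of rank $k$. If $k(k+1)/2>n$, there is a nonzero symmetric matrix $R$ such that $ERE^\top$ has zero diagonal. Then $E(I\pm tR)E^\top\in\mathcal E_n$ for small $t$, which contradicts extremality. So $k\le2$ when $n\le5$. Therefore $\mathcal E_n=\mathcal P_n$, and $c^\sharp=c^*$ by item 1.

\emph{The case $n\ge6$.} Let $e_1,e_2,e_3$ be the canonical basis of $\R^3$. Let $E$ be the $n\times3$ matrix whose rows are $e_1,e_2,e_3$, the three vectors $(e_a+e_b)/\sqrt2$ with $a<b$, and $n-6$ further copies of $e_1$. The only symmetric $R$ for which $ERE^\top$ has unit diagonal is $R=I$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors of $\R^n$ whose kernels are $\R\one$ and the range of $E$. Take
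\[
L=\pi/2,\qquad\Lambda=I,\qquad K=0,\qquad M(x)=(\pi/4-x)_+\Pi_1+(x-\pi/4)_+\Pi_2 .
\]
Let $\Gamma=\one\one^\top$ for $x<\pi/4$ and $\Gamma=EE^\top$ for $x>\pi/4$. Then $M\Gamma=0$, so $(M\circ\Gamma)\one=0$. After normalization, $\rho=(\sin x)\one$ and $f=(\cos x)\one$ form with $\Gamma$ a profile of cost $1$. Thus $c^*\le1$.

Suppose that $c^\sharp\le1$, and take a minimizing sequence of planar profiles. We have $\rho_k(0)=0$ and $\rho_k'\le h_k$, with $h_k$ bounded in $L^2$. So $0\le\rho_k\le C\sqrt x\,\one$, and $\rho_k$ is bounded in $BV$. Along a subsequence, $\rho_k$ converges in $L^2$, $\Gamma_k$ weakly-$*$, and $f_k$ weakly. As $\mathcal P_n$ is closed and convex, the limit is a planar profile $(\rho,\Gamma,f)$ with $\|f\|\le1$.

Since $\rho_j\ge0$, mollification of $\rho_j'\le h_j$ gives
\[
(\rho_j^2)'=2\rho_jf_j-2(MX)_{jj}-\nu_j
\]
for some nonnegative measures $\nu_j$. Multiply by $q=\cot x$, which satisfies $-q'=1+q^2$ and $q(L)=0$. Summing over $j$ and integrating on $(\delta,L)$, we get
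\[
\int_\delta^L\big(|f-q\rho|^2+2q\tr(MX)\big)dx+\sum_j\int_{(\delta,L)}q\,d\nu_j=\int_\delta^L\big(|f|^2-|\rho|^2\big)dx+q(\delta)|\rho(\delta+)|^2 .
\]
As $|\rho(\delta+)|^2\le\delta\int_0^\delta|h|^2$, the right-hand side tends to $\|f\|^2-1\le0$ when $\delta\to0$. Each term on the left is nonnegative, because $M\succeq0$ and $X\succeq0$. Hence $f=q\rho$, $MX=0$ and $\nu_j=0$. It follows that $\rho_j=\kappa_j\sin x$ for some constants $\kappa_j$.

On $(0,\pi/4)$ we have $\Pi_1X=0$, so $X$ is a multiple of $\one\one^\top$. Thus the $\kappa_j$ are equal, and they are positive. On $(\pi/4,\pi/2)$ we then have $\Pi_2\Gamma=0$. Write $\Gamma(x)$ as a convex combination, with positive weights, of matrices $\Gamma'\in\mathcal E_n$ of rank at most two. Each of them satisfies $\tr(\Pi_2\Gamma')=0$, so $\Gamma'=ERE^\top$ for a symmetric $R$. Its diagonal forces $R=I$, and $\Gamma'$ has rank three. This contradiction proves $c^\sharp>1\ge c^*$.
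\end{proof}

\section{Examples}\label{s7}

When $M=0$ and $\Lambda$ is constant, the stability of the whole class reduces to a finite test.

\begin{prop}\label{test}
Let $M=0$, let $\Lambda$ be constant and let $c>0$. Set $T_j=L/|\Lambda_j|$. Then $c<c^*$ if and only if $K$ has spectral radius less than $1$, $cT_j<\pi$ for all $j$, and
\begin{equation}\label{mat}
\Delta_1+K^\top\Delta_1K-\Delta_2K-K^\top\Delta_2\succ0,
\end{equation}
where $\Delta_1=\diag(|\Lambda_j|\cot(cT_j))$ and $\Delta_2=\diag(|\Lambda_j|/\sin(cT_j))$.
\end{prop}

\begin{proof}
If the spectral radius is at least $1$, a Perron vector of $K$ gives a constant profile of cost $0$, so $c^*=0$. Otherwise $(I-K)^{-1}\ge0$. The problem $\Lambda w'=f$, $w^{\inn}=Kw^{\out}$ then has a unique solution $w=\mathcal Tf$, with $w^{\out}=(I-K)^{-1}\int_0^L|\Lambda|^{-1}f$. The operator $\mathcal T$ is compact and preserves order. Integrating \eqref{prof} shows that every profile satisfies $\rho\le\mathcal Tf$. Conversely, for nonzero $f\ge0$, the pair $(\mathcal Tf,f)$ gives a profile after normalization. By Theorem \ref{th3}, $c^*=1/\|\mathcal T\|$.

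As this norm is attained, $c<c^*$ means that the form $\|\Lambda w'\|^2-c^2\|w\|^2$ is positive on the nonzero $w\in H^1$ with $w^{\inn}=Kw^{\out}$. On $H_0^1$ this is equivalent to $cT_j<\pi$ for all $j$. In that case each $w$ is the sum of an element of $H^1_0$ and a solution $v$ of $\Lambda^2v''+c^2v=0$, and the two terms are orthogonal for the form. On $v$ the form equals $[v^\top\Lambda^2v']_0^L$, which is $c$ times the quadratic form of the matrix in \eqref{mat} evaluated at $v^{\out}$.
\end{proof}

Consider the example of \cite{H}:
\begin{gather*}
\partial_tu_1+\partial_xu_1=\frac aL\sin\Big(\int_0^Lu_2\Big),\qquad\partial_tu_2-\partial_xu_2=\frac aL\sin\Big(\int_0^Lu_1\Big),\\
u_1(t,0)=u_2(t,0),\qquad u_2(t,L)=(1-k)u_1(t,L).
\end{gather*}
Here $M=0$, $c=|a|$ and $K=\left(\begin{smallmatrix}0&1\\\kappa&0\end{smallmatrix}\right)$, where we assume $\kappa:=|1-k|<1$. Condition \eqref{mat} reads $\cos(cL)>(1+\kappa)/\sqrt{2(1+\kappa^2)}$, so
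\[
c^*L=\frac\pi4-\arctan\kappa=\int_\kappa^1\frac{dt}{1+t^2} .
\]
The system is globally exponentially stable and ISS for $|a|<c^*$. Some other source with Lipschitz constant $c^*$ destroys asymptotic stability.

For comparison, let $F(q)=\int_0^qdt/\max(1,t^2)$. Condition \eqref{old} gives $-F(q_1)'>2c$ and $F(q_2)'>2c$, while \eqref{bd} gives $q_1(0)\le q_2(0)$ and $q_1(L)\ge\kappa^2q_2(L)$. Hence
\[
4cL<\sup_{q>0}\big(F(q)-F(\kappa^2q)\big)=2(1-\kappa).
\]
With $M=0$ and any choice of weights, the conditions of \cite{H} therefore require $cL<(1-\kappa)/2$. This bound is strictly smaller than $c^*L$ for every $\kappa<1$.

The freedom to choose $M$ in \cite{H} does not close the gap in general. Take $\partial_tu+\partial_xu+c\sin u=0$ with $u(t,0)=0$. For any $M$, the map $u\mapsto c\sin u-Mu$ has Lipschitz constant $c+\|M\|_\infty$. Since $q\le\max(1,q^2)$, \eqref{old} implies $-F(q)'>2c$, and so $cL<1$. Theorem \ref{th1} applies whenever $cL<\pi/2$.

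\begin{rmk}[Fixed speeds]\label{rfixed}
If $M$ is not cooperative, (iii) need not imply (i) in Theorem \ref{th2}. Take $\Theta=\Lambda=I$, $K=0$ and $M=\left(\begin{smallmatrix}-1&3\\-3&2\end{smallmatrix}\right)$, whose eigenvalues have positive real part. Integration along characteristics gives $\|u(t)\|\le c\int_0^L|e^{-yM}|\,\|u(t-y)\|\,dy$ for $t\ge L$. So the class is stable for every $L$ if $c\int_0^\infty|e^{-yM}|\,dy<1$. However, the profile with $\Gamma=I$ and $\rho$ proportional to $(\sin(\pi x/2L),0)$ shows that $c^*\le\pi/(2L)$.
\end{rmk}

\section{Conclusion and perspective}

The Riccati inequality \eqref{int} and the boundary condition \eqref{bd} describe exactly what basic quadratic Lyapunov functions can prove for the class $\cS(c)$, $c>0$. They give the true stability threshold when $M$ is cooperative, and the threshold for stability at all speeds when $n\le5$. We have not determined the threshold at fixed speeds for a non-cooperative $M$. For $n\ge6$, non-cooperative $M$ and nonlinear boundary conditions, we only know that the threshold for all speeds lies in $[c^*,c^\sharp]$. The quasilinear nonlocal problem raised in \cite{H} is not addressed here.

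\appendix
\section{Well-posedness and comparison}

Consider first the decoupled problem
\begin{equation}\label{tr}
\Theta\partial_tw+\Lambda\partial_xw=F,\qquad w^{\inn}=z,\qquad w(0)=w_0,
\end{equation}
which is solved by integration along characteristics. For smooth compactly supported data the solution is $C^1$, and for $Q\in\D$ an integration by parts gives
\begin{equation}\label{energy}
\frac d{dt}\langle\Theta Qw,w\rangle=z^\top P^{\inn}z-(w^{\out})^\top P^{\out}w^{\out}+\langle(Q\Lambda)'w,w\rangle+2\langle Qw,F\rangle .
\end{equation}
With $Q=|\Lambda|^{-1}$ we obtain, for a constant $C$ independent of $T$,
\begin{equation}\label{apriori}
\sup_{[0,T]}\|w\|+\|w^{\out}\|_{L^2(0,T)}\le C\big(\|w_0\|+\|z\|_{L^2(0,T)}+\|F\|_{L^1((0,T);L^2)}\big).
\end{equation}
By density, for all square integrable data we have $w\in C^0([0,T];L^2)$ and $w^{\out}\in L^2(0,T)$, and \eqref{apriori} and the integrated form of \eqref{energy} hold.

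A \emph{solution} of \eqref{sysd} is a function $u\in C^0([0,\infty);L^2)$ that solves \eqref{tr} in this sense on every $[0,T]$, with $F=-Mu-g(u)-d_1$ and $z=G(u^{\out})+d_2$.

Let $\delta$ be smaller than all the crossing times $\int_0^L\theta_j/|\Lambda_j|$. On $(0,\delta)$ the trace $w^{\out}$ does not depend on $z$. For $v\in C^0([0,\delta];L^2)$ we can thus define $w=\Phi(v)$ by \eqref{tr} with
\[
w_0=u_0,\qquad F=-Mv-g(v)-d_1,\qquad z=G(w^{\out})+d_2 .
\]
Apply \eqref{apriori} to a difference, first to bound $w^{\out}$ and then to bound $w$. This shows that $\Phi$ is $C\delta$-Lipschitz, with $C$ independent of $u_0$, $d_1$ and $d_2$. For small $\delta$ it has a unique fixed point. Repeating the argument gives a unique global solution, which depends continuously on $u_0$. In particular it agrees with the limits of regular solutions used in \cite{DFP,H}. When $G$ is linear, it is the usual semigroup solution (see \cite[Appendix A]{BCbook}).

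\begin{lem}\label{comp}
Assume that $M_{jl}\le0$ for $j\ne l$, that $G(y)=Ky$, and that $g$ is bounded and linear with $-g$ order preserving. If $\rho\in BV$ satisfies \eqref{sub} and $u_0\ge\rho$, then the solution of \eqref{sys} satisfies $u(t)\ge\rho$ for all $t\ge0$.
\end{lem}

\begin{proof}
Choose $\mu$ such that $\tilde M=M-\mu\Theta\le0$. Then $e^{\mu t}u$ solves \eqref{sys} with $\tilde M$ in place of $M$; let $\Phi$ be the corresponding map. The function $\underline v=e^{\mu t}\rho$ satisfies
\[
\Theta\partial_t\underline v+\Lambda\partial_x\underline v\le-\tilde M\underline v-g(\underline v),\qquad\underline v^{\inn}\le K\underline v^{\out}.
\]
Let $v\ge\underline v$ and $w=\Phi(v)$. Then $-\tilde Mv-g(v)\ge-\tilde M\underline v-g(\underline v)$. Integrating along the characteristics that start from $t=0$, we get $w\ge\underline v$ on them, and $w^{\out}\ge\underline v^{\out}$ on $(0,\delta)$. Hence $w^{\inn}=Kw^{\out}\ge\underline v^{\inn}$, and $w\ge\underline v$ on the remaining characteristics as well. So $\Phi$ preserves the nonempty closed set $\{v\ge\underline v\}$, which must contain the fixed point. Thus $u\ge\rho$ on $[0,\delta]$, and we iterate.
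\end{proof}

\end{document}
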